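# LOCAL MAXIMA OF KURTOSIS-BASED SEPARATION CRITERIA IN GAUSSIAN NOISE: THRESHOLDS INDEPENDENT OF THE NUMBER OF USERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study blind kurtosis criteria, with exact statistics, for $p$ independent users of equal nonzero kurtosis received in Gaussian noise. For a single output we find a sharp threshold $\gamma_*=2.1068\ldots$ (3.24 dB). If the Wiener receiver of a user has a signal-to-interference-plus-noise ratio (SINR) above $\gamma_*$, then exactly one local maximum locks on that user, and it performs within 1.2 dB of the Wiener receiver. The channel is otherwise arbitrary and may carry more users than there are antennas. At $\gamma_*$ the user can be lost. We then consider two criteria that recover all users jointly, one with a decorrelation constraint and one with a penalty whose weight exceeds an absolute constant. If each of the $p$ channel eigenmodes has an SNR of at least 17 dB, both have a single local maximum on the signal subspace, up to order and phases, and it separates all the users. This holds for every $p$. A counterexample shows that high Wiener SINRs alone do not suffice for the constrained joint criterion.

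## 1. INTRODUCTION

A blind receiver adapts by climbing a criterion built from its own outputs. It is reliable only if every local maximum of that criterion is useful and no user is missed. Following Shalvi and Weinstein [12], Papadias [5] proposed to maximize the sum of the absolute output kurtoses, with the outputs kept apart by a constraint or a penalty. He showed that there are no undesired local optima for two users without noise. For real noiseless mixtures, the constrained problem has since been settled in every dimension by Boumal [2] and by Jin [4], confirming a conjecture of [15].

With noise, even the single-output problem is only partly understood. Zeng, Tong and Johnson [14] asked where its local optima lie, and gave a test for the existence of one near a Wiener receiver. Schniter and Johnson [10], [11] obtained existence and local convergence conditions, which for equal kurtoses require an SINR above $1+\sqrt2$ (3.8 dB). Stationary points are characterized in [8]. These results do not exclude other local optima. Results on the same quartic in tensor decomposition assume incoherent channel vectors [6], [9], or treat random vectors on a superlevel set [3]. For full-rank channels, the noise can also be handled by changing the method [1], [13].

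Here we keep the classical criteria and determine all their local maxima, at noise levels that do not depend on the number of users. Section 2 gives the model and the sharp threshold for one output. Section 3 treats the two joint criteria of [5] when the weakest eigenmode has an SNR of at least 17 dB and the penalty weight is large. Section 4 shows that, for the constrained criterion, this hypothesis cannot be replaced by an SINR condition. Section 5 concludes.

## 2. CONDITIONS FOR SINGLE-OUTPUT RECOVERY

The sources are independent, with zero mean, unit variance and a common kurtosis $K_a\ne0$. They reach the array through a complex $m\times p$ matrix $H$, in independent Gaussian noise of arbitrary covariance $R_0$. We assume that $R=HH^H+R_0$ is invertible, and we whiten the received signal. Let $C=H^HR^{-1/2}$ have rows $c_i^H$. Then
$$\sum_i c_ic_i^H\preceq I. \tag{1}$$
Every $C$ satisfying (1) arises in this way: take $H=C^H$ and $R_0=I-C^HC$.

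A unit beamformer $w$ produces an output of unit power and kurtosis $K_af(w)$, where
$$f(w)=\sum_{i=1}^p|c_i^Hw|^4. \tag{2}$$
The Wiener receiver of user $i$ is proportional to $c_i$. Its SINR is
$$\gamma_i=\frac{\rho_i}{1-\rho_i},\qquad \rho_i=|c_i|^2 .$$

We identify beamformers that differ by a phase. We say that $w$ *locks on* user $i$ if $|c_i^Hw|=\max_l|c_l^Hw|>0$. A stationary point is *stable* if its Hessian is negative semidefinite, and *nondegenerate* if the Hessian is negative definite. Every local maximum is stable.

For arrays $g,d$ of the same shape, put
$$q(g,d)=\sum_l\left[|g_l|^2|d_l|^2+2(\mathrm{Re}\,\bar g_ld_l)^2\right]\le3\sum_l|g_l|^2|d_l|^2 .$$
The coefficient of $\epsilon^2$ in $\sum_l|g_l+\epsilon d_l|^4$ is $2q(g,d)$.

We will use the following *counting principle* twice. Suppose that, along a smooth one-parameter family of functions, all stable points in a fixed compact set are interior and nondegenerate. Then their number is constant. Indeed, each persists uniquely by the implicit function theorem, and a limit of stable points is stable.

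Let $\tau_*=0.52931\ldots$ be the root in $(0,1)$ of $\tau^3-2\tau^2-3\tau+2$, and set
$$\gamma_*=\frac{\tau_*^2+3\tau_*-1}{2-3\tau_*}=2.1068\ldots \tag{3}$$

**Theorem I:** *(i) If $\gamma_i>\gamma_*$, then exactly one stable point of $f$ locks on user $i$. It is a nondegenerate local maximum, and its output SINR is at least $\gamma_i/1.3$. In particular, if all the $\gamma_i$ exceed $\gamma_*$, then $f$ has exactly $p$ local maxima, one for each user.*

*(ii) There is a channel with $p=m=2$ and $\gamma_2>\gamma_1=\gamma_*$ in which no local maximum locks on user 1.*

**Proof:**

**Necessity of the threshold (ii).** Let $H=I$ and $R_0=k\,(\alpha,-1)^T(\alpha,-1)$, with $\alpha>1$ and $k>0$. Then $\gamma_1=(1+1/k)/\alpha^2$ and $\gamma_2=\alpha^2+1/k>\gamma_1$. The receiver whose response is proportional to $(1,t)$ locks on user 1 when $|t|\le1$, and it has
$$f=\frac{1+|t|^4}{(1+|t|^2+k|t-\alpha|^2)^2}.$$
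Rotating $t$ towards the positive axis increases $f$, so we need only consider $t\in[0,1]$. There $f'$ has the sign of $t^3-t+k(\alpha-t)(1+\alpha t^3)$, which is positive at both endpoints. Inside the interval this expression equals $k\alpha^2t(1-t^2)(\Psi(t)-\gamma_1)$, where
$$\Psi(t)=\sigma\,\frac{1+t^2}{t}+(1-\sigma^2)\frac{t^2}{1-t^2},\qquad\sigma=1/\alpha .$$

Choose $\sigma=(1-\tau_*^2)/(2\tau_*^{3/2})=0.934\ldots$, and choose $k$ so that $\gamma_1=\gamma_*$. The equation $\Psi'(\sqrt{\tau_*})=0$ reduces to $(\tau_*^2+1)(\tau_*^3-2\tau_*^2-3\tau_*+2)=0$, so it holds. Reduction modulo the same cubic gives
$$\Psi(\sqrt{\tau_*})=\frac{\tau_*}{1-\tau_*}+\frac{(1+\tau_*)^2(1-\tau_*)}{4\tau_*^2}=\gamma_* .$$
Since $\Psi$ is strictly convex, $f$ is strictly increasing on a neighborhood of $[0,1]$. This proves (ii).

**Sufficiency (i).** Take $i=1$ and drop the index from $\gamma$ and $\rho$. If $\gamma=\infty$, then $c_1$ is a unit vector orthogonal to the other $c_l$. On each great circle leaving it, $f=\cos^4\theta+b\sin^4\theta$ with $b\ge0$, and the claim follows. So let $n=1/\gamma\in(0,1/2)$.

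Put $K=I-c_1c_1^H$, $y=K^{1/2}w/(c_1^Hw)$, and $b_l=K^{-1/2}c_l$ for $l\neq1$. Then $\sum b_lb_l^H\preceq I$. Also $y=y_0+v$, where $y_0$ is fixed, $|y_0|^2=n$, and $v$ ranges over $y_0^\perp$. In these coordinates
$$f=\frac{1+h(y)}{(1+|y|^2)^2},\qquad h(y)=\sum_{l\ne1}|b_l^Hy|^4\le|y|^4 . \tag{4}$$
Define $V$, $\tau\ge0$, $s$ and $S$ by
$$V=|v|^2=\frac{(1+n)\tau^2}{3},\qquad s=|y|^2=n+V,\qquad S=\frac{V}{1+s}=\frac{\tau^2}{3+\tau^2}.$$
The output SINR is $1/s$. In the ball $\tau\le\tau_*$ we have $S<0.0855$ and $s<1$, so every point of this ball locks on user 1.

A *ray* is a half-line from $y_0$, parametrized by $\tau$. The derivative of $f$ along a ray has the sign of
$$\tfrac14h'(y)v-(1+h)S, \tag{5}$$
where $h'$ is the real differential. The function
$$\varphi(\tau)=\frac{4\tau(4-3\tau)}{(3+\tau^2)^2}$$
has a derivative with the sign of the cubic defining $\tau_*$. It increases on $[0,\tau_*]$ from $0$ to $1/\gamma_*$. Let $\tau_\gamma\in(0,\tau_*)$ solve $\varphi(\tau_\gamma)=n$. As in [14], [10], we first trap a maximum near the Wiener receiver.

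**Lemma 1:** *Let $h$ in (4) be any differentiable convex function, homogeneous of degree four, with $h(y)\le|y|^4$. Then (5) is negative for $\tau_\gamma<\tau\le\tau_*$.*

*Proof:* Let $\zeta=\frac14[(3-\tau^2)y+(3+\tau^2)v]$. Since $n<\varphi(\tau)$,
$$|\zeta|^2=\tfrac1{16}\left[n(3+\tau^2)^2+12\tau^2\right]<\tau .$$
Convexity and the identity $h'(y)y=4h$ give
$$\tau^2>h(\zeta)\ge h'(y)\zeta-3h=(3+\tau^2)\left[\tfrac14h'(y)v-Sh\right].$$
Divide by $3+\tau^2$. □

**Lemma 2:** *Let $h=\ell^4$ in (4), where $\ell$ is a real linear form with $|\ell(y)|\le|y|$. Suppose that $f$ is stationary along a ray at a point with $\tau>0$. Then its second derivative along the ray has the sign of $\tau^2-h$. If moreover $\tau^2\le h<1$, then $\tau^2<h$ and $\tau\le\tau_\gamma$.*

*Proof:* On the ray write $\ell=t=t_0+\kappa\tau$. The derivative of $f$ is a positive multiple of $\kappa t^3(3+\tau^2)-\tau(1+t^4)$. At the stationary point we may take $t>0$, and then
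$$\kappa=\frac{\tau(1+t^4)}{t^3(3+\tau^2)}>0,\qquad t_0=\frac{3t^4-\tau^2}{t^3(3+\tau^2)} .$$
At that point the expression above has derivative $3(1+t^4)(\tau^2/t^4-1)/(3+\tau^2)$, which proves the first claim.

Now let $\tau^2\le t^4<1$, so that $t_0>0$. After multiplication by $\kappa$, the same expression becomes the polynomial
$$P(t)=-t_0t^4+(3\kappa^2+t_0^2)t^3-t+t_0 .$$
Suppose that $P$ had three roots $r_1,r_2,r_3$ in $(0,1)$, counted with multiplicity. The fourth root would be $-1/(r_1r_2r_3)$. Since there is no $t^2$ term, we would get
$$r_1r_2+r_2r_3+r_3r_1=\frac{r_1+r_2+r_3}{r_1r_2r_3},$$
which is impossible. So $P$ has at most two roots in $(0,1)$.

For $\tau_0\in(\tau_\gamma,\tau_*]$, the number $t_b=t_0+\kappa\tau_0$ lies in $(0,1)$, because $\ell^2\le s<1$ there. Lemma 1 gives $P(0)>0>P(t_b)$. Hence $(0,t_b)$ contains exactly one root, which is simple, and any other root in $(0,1)$ has $P'>0$. Our root has $P'\le0$, so it is the first one. Let $\tau_0\downarrow\tau_\gamma$. □

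*Step 1: location.* Let $y$ be a stable point that locks on user 1. Put
$$t_l=b_l^Hy,\qquad M=\sum_l|t_l|^2b_lb_l^H .$$
Suppose that $v\ne0$. Then $h=h(y)>0$ by (5). Define $\ell(y')=\mathrm{Re}(y^HMy')/h^{3/4}$. Hölder's inequality gives $\ell(y')^4\le h(y')$, with equality at $y$. Thus the function (4) built from $\ell^4$ touches $f$ from below at $y$, and Lemma 2 yields $\tau^2\le h$.

Locking means $|t_l|\le1$, so $h\le s=n+(1+n)\tau^2/3$. As $n<1/2$, this forces $\tau<1$ and $h\le s<1$. Lemma 2 now gives
$$\tau\le\tau_\gamma,\qquad \tau^2<h. \tag{6}$$

*Step 2: a degenerate point would force $M$ to be large.* Put $\nu=(1+h)/(1+s)$. Stationarity and the identity $y^HMy=h$ determine $My$:
$$My=\pi:=\gamma(h-\nu V)y_0+\nu v. \tag{7}$$
Since $\sum_k|b_l^Hb_k|^2\le1$, we also have
$$\|M\|_F^2=\sum_{l,k}|t_l|^2|t_k|^2|b_l^Hb_k|^2\le h. \tag{8}$$

Suppose that the Hessian vanishes in a unit direction $e\perp y_0$. With $d_l=b_l^He$, this means
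$$q(t,d)=\nu\left[1+\frac{2(\mathrm{Re}\,v^He)^2}{1+s}\right]. \tag{9}$$
In particular $h>0$. Let $u_0=y_0/|y_0|$ and $u_1=v/|v|$, taking $u_1=e$ if $v=0$. Define
$$u_\perp=\frac{\sqrt n\,u_1-\sqrt V\,u_0}{\sqrt s},\qquad M_1=\frac{\pi\pi^H}{h},\qquad\omega=|u_1^He|^2,\qquad L=\frac\nu3,$$
$$\varepsilon=1+2S-\frac{3\nu V}h=(1-S)\left(1-\frac{\tau^2}h\right)>0 .$$

Write $d=at+d'$ with $a=\nu v^He/h$. By (7), $\sum|t_l|^2\bar t_ld_l'=0$. Therefore
$$q(t,d)=h\left[|a|^2+2(\mathrm{Re}\,a)^2\right]+q(t,d'),\qquad q(t,d')\le3e^H(M-M_1)e .$$
Insert this in (9). Because $\nu/h>1/(1+s)$, the resulting lower bound only decreases if $(\mathrm{Re}\,v^He)^2$ is replaced by $|v^He|^2=\omega V$. We obtain
$$e^H(M-M_1)e\ge L(\omega\varepsilon+1-\omega). \tag{10}$$

The matrix $M-M_1$ is positive semidefinite and annihilates $y$. Set $\xi=(M-M_1)e/\sqrt{e^H(M-M_1)e}$. Then $\xi\perp y$ and $M\succeq M_1+\xi\xi^H$, and $|\xi^He|^2$ equals the left side of (10). Let $r_1=|u_\perp^H\xi|^2$ and $r_2=|\xi|^2-r_1$. By Cauchy–Schwarz,
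$$|\xi^He|^2\le\left(\sqrt{r_1\omega n/s}+\sqrt{r_2(1-\omega)}\right)^2\le\left(\frac{r_1n}{s\varepsilon}+r_2\right)(\omega\varepsilon+1-\omega).$$
With $r=Ls\varepsilon/n$, it follows that $r_1+(r/L)r_2\ge r$.

Next let $\mu=u_\perp^HM_1u_\perp$. Using (7), $h\le s$ and $s(1-S)=n+S$, we find
$$\frac{n(\mu+r)}L=\frac{3S(s-h)^2}{sh(1+h)}+n+S-\frac{3Ss}h\le n-2S .$$
So $\mu+r\le L$. Consequently
$$\|M\|_F^2-\|M_1\|_F^2\ge2\mu r_1+(r_1+r_2)^2\ge2(\mu+r)r_1+2rr_2-r^2\ge2\mu r+r^2 .$$
In other words, $\|M\|_F\ge\|M_0\|_F$ for $M_0=M_1+ru_\perp u_\perp^H$.

In the basis $u_0,u_1$, the real symmetric matrix $M_0$ has second diagonal entry $\nu(1+2S)/3$. The relation $M_0y=\pi$ then gives the off-diagonal entry $\frac23\nu(1-S)\sqrt{\gamma V}$ and the first diagonal entry $\gamma\eta$, where
$$\eta=\frac{1+h}D-1,\qquad D=\frac3{(1-S)(3-2S)} .$$
Since $\nu=\rho(1-S)(1+h)$ and $\nu V=(1+h)S$, inequality (8) implies
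$$Q:=\|M_0\|_F^2-h=\gamma^2\eta^2+B(1+\eta)^2-D(1+\eta)+1\le0, \tag{11}$$
$$B=\frac{8\gamma\rho S(1-S)+\rho^2(1+2S)^2}{(3-2S)^2}.$$

*Step 3: inequality (11) is impossible.* There are two cases.

- $S\le0.074$.

For fixed $S$ and $\eta$, $Q$ increases with $\gamma$, where $\rho=\gamma/(1+\gamma)$. So we may take $\gamma=2.106$. The discriminant of $Q$ in $\eta$, multiplied by $-(3-2S)^2$, is
$$4(\gamma^2+1)\left[8\gamma\rho S(1-S)+\rho^2(1+2S)^2\right]-4\gamma^2\left[12S-4S^2+\frac{3S}{1-S}\right]-\frac9{(1-S)^2}.$$
The polynomial part has a negative $S^2$ coefficient, and the two rational terms are concave with their signs. The whole expression is therefore concave. It exceeds $0.99$ at $S=0$ and $0.07$ at $S=0.074$. Hence the discriminant is negative and $Q>0$.

- $0.074<S<0.0855$.

Fix $y$, and regard $\nu,\pi,r,\eta,Q$ as functions of a free variable $h\ge\tau^2$, through the formulas above. Then $\eta\ge4S(1-S)/3>0.0913$, $B>0.17$ and $D<1.16$. So
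$$\partial Q/\partial\eta=2\gamma^2\eta+2B(1+\eta)-D>0 .$$
Thus (11) would also hold at $h=\tau^2$. There $r=0$, and (11) reads $|\pi|^4\le h^3$. The form $\ell(y')=\mathrm{Re}(\pi^Hy')/h^{3/4}$ then has norm at most one. It satisfies $\ell(y)^4=\tau^2<1$ and $\ell(y)^3\ell(v)=(1+h)S$, so it makes (5) vanish. This contradicts Lemma 2.

*Step 4: counting.* All stable points that lock on user 1 are now known to be nondegenerate and interior to the ball $\tau\le\tau_*$. This remains true as the $b_l$ are scaled down to zero, at which stage the only stable point is $v=0$. By the counting principle there is exactly one.

Finally, $\tau^2/\varphi(\tau)$ is increasing, so (6) gives
$$\frac sn\le1+\frac{\tau_\gamma^2}3+\frac{\tau_\gamma^2}{3\varphi(\tau_\gamma)}\le1+\frac{(1+\gamma_*)\tau_*^2}3<1.3 .$$
This is the SINR bound. □

As an example, take a uniform linear array with $p\ge m$ unit-power users equally spaced in spatial frequency, in white noise of power $\sigma^2$. Then $\rho_i=m/(p+\sigma^2)$, and Theorem I applies to every user when $p+\sigma^2\le1.47m$.

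Part (i) assumes nothing about the SINRs of the other users. It therefore also covers finite-length equalizers of FIR channels with i.i.d. inputs, each delayed symbol being counted as a user. For circular sources and noise with $K_a<0$, the constant modulus cost minimized over the gain is proportional to $1-1/(2+K_af)$. The theorem thus classifies the local minima of that cost as well (see [7]).

## 3. BLIND SEPARATION CRITERIA

We now use $p$ beamformers $W=[w_1\cdots w_p]$, with cascade $G=CW$. In terms of the measured output powers and correlations, the two criteria of [5] are
$$\max\ \sum_jf(w_j)\qquad\text{subject to } W^HW=I, \tag{12}$$
$$\max\ \sum_jf(w_j)-\beta\sum_{j<k}|w_j^Hw_k|^2\qquad\text{subject to }|w_j|=1. \tag{13}$$
We assume
$$CC^H\succeq\tfrac{50}{51}I. \tag{14}$$
For invertible $R_0$ this is equivalent to $H^HR_0^{-1}H\succeq50I$, an SNR of 17 dB in the weakest eigenmode.

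The beamformers are restricted to the signal subspace, which is the span of the $c_i$, so we may take $m=p$. We multiply $C$ by $\sqrt{102/101}$, which only rescales $\beta$. Then $\|CC^H-I\|\le1/101$. Below, $\beta$ is large and all implied constants are absolute. For (12), terms written $O(1/\beta)$ are zero.

Let $W$ be a stable point of either criterion. Put $N=W^HW$, $x_{ij}=|g_{ij}|^2$ and $T=[x_{ij}g_{ij}]$. Denote the columns of $G$ and $T$ by $g_j$ and $t_j$, and let $f_j=f(w_j)$. Stationarity reads
$$C^HT=WZ,\qquad Z=Z^H .$$
For (13), the off-diagonal entries of $Z$ are $\frac\beta2N_{jk}$. In both cases
$$f_j=(NZ)_{jj}\ge Z_{jj}. \tag{15}$$
Expanding the Lagrangian shows that the Hessian in a tangent direction $\Delta$ is a positive multiple of
$$q(G,C\Delta)-\mathrm{tr}(\Delta Z\Delta^H)-\tfrac\beta4\|W^H\Delta+\Delta^HW\|_F^2, \tag{16}$$
without the last term for (12).

We first show that $W$ is nearly unitary for (13). Let $\xi,\zeta$ be its left and right singular vectors for the smallest singular value. For $\Delta=\sqrt{-1}\,\xi\zeta^H$ the matrix $W^H\Delta$ is skew-Hermitian, so (16) gives $\zeta^HZ\zeta\ge0$. Since
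$$N-I=\tfrac2\beta(Z-\mathrm{diag}\,Z),$$
(15) yields $N\succeq(1-O(1/\beta))I$. Hence $Z=W^{-1}C^HT$ satisfies $|Ze_j|=O(|t_j|)$ and $\|Z\|=O(\|T\|)$.

The absolute column sums of $T$ are $O(1)$ and its absolute row sums are $O(\|N\|)$. Schur's test gives $\|T\|=O(\|N\|^{1/2})$. So $\|N-I\|=O(\|N\|^{1/2}/\beta)$, which forces $\|N-I\|=O(1/\beta)$.

Put $\tilde G=CW^{-H}=GN^{-1}$, so that $G-\tilde G=\tilde G(N-I)$. For both criteria we now have
$$Z=\tilde G^HT=T^H\tilde G,\qquad\|G-\tilde G\|=O(1/\beta),\qquad|g_j-\tilde g_j|=O(1/\beta)\,|t_j| . \tag{17}$$
Moreover $\Gamma=GG^H$ satisfies $\|\Gamma-I\|\le0.01$. As $T$ is a Hadamard product, $\|T\|\le\|G\|^3<1.016$.

Take $\Delta=W^{-H}\Omega$ in (16), with $\Omega$ skew-Hermitian. The choices $\Omega=\sqrt{-1}\,yy^H$ show that $Z\succeq0$. In general we then get
$$q(G,\tilde G\Omega)\le(1+O(1/\beta))\,\mathrm{tr}(Z\Omega^H\Omega). \tag{18}$$

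*Step 1: every entry is close to one or small.* We use a perturbed form of the largest-entry rotation of Jin [4]. Fix $(i,j)$ and choose the phase of $w_j$ so that $g_{ij}=\sqrt x$. Put
$$\rho=\Gamma_{ii},\qquad u=\Gamma e_i-\rho e_i,\qquad y=G^He_i-\sqrt x\,e_j,$$
$$X=\sum_{l\ne i}x_{lj}^2,\qquad Y=\sum_{k\ne j}x_{ik}^2 .$$
Let $\Omega=ye_j^H-e_jy^H$. The entries of $G\Omega$ at $(i,j)$, $(i,k)$ and $(l,j)$ are $\rho-x$, $-\sqrt x\,g_{ik}$ and $u_l-\sqrt x\,g_{lj}$. Keeping only these,
$$q(G,G\Omega)\ge3x(\rho-x)^2+3x(X+Y)-6\sqrt x\,\mathrm{Re}\,u^Ht_j .$$
By (17), $ZG^He_i=T^H(\rho e_i+u)+O(1/\beta)$. Therefore
$$\begin{aligned}\mathrm{tr}(Z\Omega^H\Omega)&=\rho Z_{jj}+\mathrm{Re}\,(y-\sqrt x\,e_j)^HZG^He_i\\&=\rho(X+Y)+\mathrm{Re}\,u^H(Ty-\sqrt x\,t_j)+O(1/\beta).\end{aligned}$$
Since $|u|\le0.01$ and $u_i=0$, (18) gives
$$3x(\rho-x)^2+(3x-\rho)(X+Y)\le\frac{1.016(1.01-x)^{1/2}+5\sqrt x\,(1.01-x)^{3/2}}{100}+O(1/\beta). \tag{19}$$
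The right side is always below $0.027$, and it is below $0.0061$ when $x\ge0.88$.

Call an entry *large* if $x\ge0.34$. For such an entry $3x\ge\rho$. The function $3x(0.99-x)^2$ decreases on $[0.34,0.99]$. It exceeds $0.031$ at $0.88$ and $0.007$ at $0.94$. Applying (19) twice, we see that a large entry has $x>0.94$. The rest of its row, and the rest of its column, then have energy below $0.07$.

Consider the greatest entry that is not large. If it shares a row or column with a large entry, then $x<0.07$. Otherwise $X,Y\le x(1.01-x)$, and the left side of (19) is at least
$$x\left[3(0.99-x)^2-2(1.01-3x)_+(1.01-x)\right]\ge0.9x,$$
so $x\le0.03$. Thus every entry that is not large has $x\le0.07$.

*Step 2: no output is left unlocked.* An unlocked output may have all its $x_{ij}$ of order $1/p$, far below the error term in (19). We therefore need estimates whose errors are proportional to the kurtosis of the unlocked outputs.

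Reorder the outputs so that the large entries are $g_{jj}$, $j\in\mathcal L$. Suppose that the complementary index set $\mathcal U$ is nonempty, and let $\Pi$ project on its coordinates. Write $T=T_0+T_1$, where $T_0$ retains the large entries, whose moduli in $T$ exceed $0.911$. All absolute row and column sums of $T_1$ are at most $0.268$, and those indexed by $\mathcal L$ are at most $0.019$.

First, a missed user lies mostly in the unlocked outputs. For $i\in\mathcal U$ and $v=G^He_i$, (17) gives $G^HTv=T^H\Gamma e_i+O(1/\beta)$. Since $|T^He_i|\le0.07\sqrt{1.01}$, we get $|Tv|\le0.082$. Restricting to the rows in $\mathcal L$ and using Schur's test,
$$0.911\,|(I-\Pi)v|\le0.082+\sqrt{0.019\cdot0.268\cdot1.01}.$$
Hence $|(I-\Pi)v|^2\le0.03$. Writing $v_i=\Pi G^He_i$ for every $i$, we have
$$|v_i|^2\ge0.96\qquad(i\in\mathcal U). \tag{20}$$

Second, an unlocked output draws its kurtosis mostly from the missed users. For $j\in\mathcal U$, (17) gives $|T^Hg_j|\le1.01|t_j|$. Also $|t_j|^2\le0.07f_j$ and $f_j\le0.0707$, so $|T^Hg_j|\le0.138f_j^{1/4}$. The bounds on row and column sums show that $T_1^H$ has norm at most $0.268$ on $\ell^4$. Thus
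$$0.911\,\|(I-\Pi)g_j\|_4\le(0.138+0.268)f_j^{1/4},$$
which gives
$$\sum_{i\in\mathcal U}x_{ij}^2\ge0.96f_j\qquad(j\in\mathcal U). \tag{21}$$

Let $F=\sum_{j\in\mathcal U}f_j$, which is positive because $G$ is invertible. We sum (18) over the matrices
$$\Omega_{ij}=g_{ij}v_ie_j^H-\bar g_{ij}e_jv_i^H,\qquad1\le i\le p,\quad j\in\mathcal U .$$
The $(i,j)$ entry of $\tilde G\Omega_{ij}$ is $g_{ij}(|v_i|^2-x_{ij}+O(1/\beta))$. By (20) and (21), the left sides add up to at least
$$\left(3\cdot0.89^2\cdot0.96-O(1/\beta)\right)F>2.27F .$$
For the right sides we use
$$\Omega_{ij}^H\Omega_{ij}=x_{ij}|v_i|^2e_je_j^H+x_{ij}v_iv_i^H-T_{ij}v_ie_j^H-\bar T_{ij}e_jv_i^H .$$
Each of the first two terms sums to a matrix bounded by $1.01^2\,\Pi$. The last two sum to $-\Pi G^HT\Pi$ and its adjoint. Now $\|T\Pi\|_F^2\le0.07F$, and (17) gives $\mathrm{tr}(Z\Pi)=(1+O(1/\beta))F$. Since $Z\succeq0$, the right sides add up to at most
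$$\left(2\cdot1.01^2+2\cdot1.01\cdot0.07+O(1/\beta)\right)F<2.19F .$$
This is a contradiction, so $\mathcal U$ is empty.

*Step 3: uniqueness.* Modulo phases, every tangent direction is $W^{-H}\Omega$ for some $\Omega$ with zero diagonal. For such $\Omega$ we have $|(G\Omega)_{jj}|^2\le0.07|\Omega e_j|^2$, so
$$q(G,\tilde G\Omega)\le\left(6\cdot1.01\cdot0.07+O(1/\beta)\right)\|\Omega\|_F^2\le0.43\|\Omega\|_F^2 .$$
The smallest singular value of $T$ exceeds $0.911-0.019$, so $Z\succeq0.88I$. By (16), every stable point is nondegenerate.

Absorb the unitary polar factor of $C$ into $W$, and deform $C$ linearly to $I$. The hypothesis on $C$ holds along the whole path. At $C=I$ we have $T=WZ$. Order the outputs and choose their phases so that $g_{jj}>\sqrt{0.94}$. From $Z\succeq0$ and (15),
$$\sum_jg_{jj}^3=\mathrm{Re}\,\mathrm{tr}(WZ)\le\tfrac12\left[\mathrm{tr}(NZ)+\mathrm{tr}Z\right]\le\sum_jf_j\le\sum_j\left[g_{jj}^4+(1-g_{jj}^2)^2\right].$$
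But $g^3>g^4+(1-g^2)^2$ for $\sqrt{0.94}<g<1$. Hence $W=I$.

By the counting principle, the original problem has exactly $p!$ stable points. They are the reorderings of a single one, which must be the global maximum. Undoing the scaling of $C$ turns $0.94$ into a number above $0.93$. We have proved the following.

**Theorem II:** *There is an absolute constant $\beta_0$ with the following property. Let $p$ be arbitrary, let (14) hold, and restrict the beamformers to the signal subspace. Then (12), and (13) with $\beta\ge\beta_0$, each have exactly one stable point up to the order and phases of the outputs. This point is the global maximum. At it, every output receives more than 93% of its power from one user, and different outputs correspond to different users.*

## 4. A COUNTEREXAMPLE

Theorem I might suggest that high Wiener SINRs also suffice for joint separation by (12). They do not.

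**Theorem III:** *For all sufficiently large $p$, there is a full-rank $p\times p$ channel with all $\gamma_i\ge p-1$ for which (12) has a nondegenerate local maximum that misses a user. That user supplies at most $2/p$ of the power of each output.*

**Proof:** Let $z=p^{-1/2}(1,\ldots,1)^T$, and start with the singular matrix $C=I-zz^T$. Let $\mathbf 1=e_1+\cdots+e_{p-1}$ and $\alpha=1/(p+\sqrt p)$. The vectors
$$w_j=e_j-\alpha\mathbf 1-p^{-1/2}e_p\quad(j<p),\qquad w_p=z$$
are orthonormal, and $G=[w_1\cdots w_{p-1}\ 0]$.

The last row and column of $Z=G^TT$ vanish. Its leading block commutes with all permutations, so $Z$ is symmetric and $W$ is stationary. The eigenvalue of $Z$ on $\mathbf 1$ is
$$\frac{(1-\alpha)^3-(p-2)\alpha^3}{\sqrt p}+\frac{p-1}{p^2},$$
and the other eigenvalues of the block equal $(1-\alpha)^3+\alpha^3$. For large $p$, therefore, $Z\succeq(I-e_pe_p^T)/(2\sqrt p)$.

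Let $\Omega$ be skew-Hermitian with zero diagonal. Then $|\Omega e_p|^2\le\frac12\|\Omega\|_F^2$, so
$$\mathrm{tr}(\Omega Z\Omega^H)\ge\frac{\|\Omega\|_F^2}{4\sqrt p}.$$
Each off-diagonal entry of $G$ has squared modulus at most $1/p$. Each of the first $p-1$ rows has off-diagonal energy $(p-2)\alpha^2\le1/p$. Hence
$$q(G,G\Omega)\le\frac6p\|\Omega\|_F^2 .$$
By (16), $W$ is a nondegenerate local maximum for large $p$.

This maximum persists when $C$ is replaced by $C+\epsilon zz^T$ with small $\epsilon>0$. The new matrix has full rank, satisfies (1), and has $\rho_i\ge1-1/p$. Since $|g_{pj}|^2\le1/p$ at $\epsilon=0$, the claim follows by continuity. □

## 5. CONCLUSIONS

For independent users of equal nonzero kurtosis in Gaussian noise, the single-output criterion has exactly one local maximum locked on each user whose Wiener SINR exceeds $\gamma_*$ (3.24 dB). This threshold cannot be lowered. The constrained joint criterion, and the penalized one with a large enough weight, have an essentially unique local maximum on the signal subspace once every eigenmode has an SNR of 17 dB. Neither condition depends on the number of users. The constrained criterion can nevertheless miss a user at arbitrarily high Wiener SINRs, when one eigenmode is weak.

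The value 17 dB is not claimed to be sharp. We have not computed $\beta_0$, and Theorem II makes no claim for the weight $\beta=2$ used in [5]. All the results concern exact statistics; finite records and the speed of stochastic adaptation are not treated.

## REFERENCES

[1] S. Arora, R. Ge, A. Moitra, and S. Sachdeva. "Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders". arXiv:1206.5349, 2012.

[2] N. Boumal. "Maximizing the 4-norm over orthogonal matrices has a benign landscape". *Race to the Bottom* (blog), Dec. 2024.

[3] R. Ge and T. Ma. "On the optimization landscape of tensor decompositions". arXiv:1706.05598, 2017.

[4] D. Jin. "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group". arXiv:2607.12431, 2026.

[5] C. B. Papadias. "Kurtosis-based criteria for adaptive blind source separation". In *Proc. ICASSP '98*, 1998.

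[6] Q. Qu, Y. Zhai, X. Li, Y. Zhang, and Z. Zhu. "Analysis of the optimization landscapes for overcomplete representation learning". arXiv:1912.02427, 2019.

[7] P. A. Regalia. "On the equivalence between the Godard and Shalvi-Weinstein schemes of blind equalization". *Signal Processing*, 73, 1999.

[8] P. A. Regalia and M. Mboup. "Properties of some blind equalization criteria in noisy multiuser environments". *IEEE Trans. Signal Processing*, 49(12), 2001.

[9] M. Sanjabi, S. Baharlouei, M. Razaviyayn, and J. D. Lee. "When does non-orthogonal tensor decomposition have no spurious local minima?". arXiv:1911.09815, 2019.

[10] P. Schniter and C. R. Johnson, Jr. "Bounds for the MSE performance of constant modulus estimators". *IEEE Trans. Information Theory*, 46(7), 2000.

[11] P. Schniter and C. R. Johnson, Jr. "Sufficient conditions for the local convergence of constant modulus algorithms". *IEEE Trans. Signal Processing*, 48(10), 2000.

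[12] O. Shalvi and E. Weinstein. "New criteria for blind deconvolution of non-minimum phase systems". *IEEE Trans. Information Theory*, 36:312–321, 1990.

[13] J. Voss, M. Belkin, and L. Rademacher. "A pseudo-Euclidean iteration for optimal recovery in noisy ICA". arXiv:1502.04148, 2015.

[14] H. H. Zeng, L. Tong, and C. R. Johnson, Jr. "Relationships between the constant modulus and Wiener receivers". *IEEE Trans. Information Theory*, 44(4), 1998.

[15] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma. "Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group". *Journal of Machine Learning Research*, 21(165), 2020.
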